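# Regret That Cancels: Almost Sure $\ln\ln\lambda_{\min}$ Error Bounds for Regression under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regressors are chosen in response to past observations, the classical condition of Lai and Wei for consistency is $\lambda_{\min}/\ln\lambda_{\max}\to\infty$, where the eigenvalues are those of the design matrix. For Gaussian noise, $\lambda_{\min}\to\infty$ is known to suffice at Lebesgue-almost every parameter. We determine what remains of this beyond the Gaussian case. For smooth noise densities, which may be multimodal or heavy-tailed, and for every feedback design with bounded regressors, maximum likelihood has squared error eventually at most $(2+o(1))\ln\ln\lambda_{\min}/(J\lambda_{\min})$ at almost every parameter. Here $J$ is the Fisher information, the constant is sharp, and $\lambda_{\max}$ does not appear. The proof divides one mixture by another, so that their $\ln\lambda_{\max}$ regrets cancel, and bounds the remaining regret path-wise on a Ville event. We also prove two converses. For every non-Gaussian noise law with finite variance, some design with $\lambda_{\min}\to\infty$ makes least squares inconsistent at *every* parameter, and the same holds for every smooth M-estimator other than maximum likelihood. Finally, no estimator can remove the exceptional null set.

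## 1 Introduction

Consider observations $y_t=\langle\theta,x_t\rangle+\varepsilon_t$, and let $\lambda_t$ and $\Lambda_t$ be the smallest and largest eigenvalues of $V_t=\sum_{i\le t}x_ix_i^\top$. If the regressors are fixed in advance, least squares is strongly consistent as soon as $\lambda_t\to\infty$ (Lai, Robbins and Wei, 1979). In adaptive control, sequential design and bandits, the regressors depend on earlier responses. The standard guarantee is then the squared error bound $O(\ln\Lambda_t/\lambda_t)$ of Lai and Wei (1982). Its logarithm is a regret: a mixture over $\theta$ pays about $\frac12\ln\det V_t$ to match the best parameter in hindsight.

For Gaussian noise, least squares is essentially a posterior mean. It is therefore consistent under $\lambda_t\to\infty$ alone, outside a Lebesgue-null set of parameters (Sternby, 1977; Rootzén and Sternby, 1984; Kumar, 1990). This *Bayesian embedding* leaves three questions that, to our knowledge, have remained open. Does $\lambda_t\to\infty$ suffice for general noise densities, and at what rate? Does least squares itself need Gaussian noise? Can a better estimator remove the null set?

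We answer them starting from an idea of Agrawal and Ramdas (2025). They show that Robbins' mixture satisfies a deterministic regret bound, which becomes an iterated logarithm on the paths where the mixture's wealth stays bounded. We apply this to a *ratio* of two mixtures, in which the determinant cancels. In short:

> Under feedback, $\lambda_t\to\infty$ gives the iterated-logarithm rate at *almost every* parameter. Among smooth M-estimators only maximum likelihood achieves this, and no estimator achieves it at *every* parameter.

**Contributions.**

1. We prove a path-wise bound for Robbins' mixture of integrated likelihood ratios. It involves only a lower bound on the curvature of the log-likelihood (Theorem 4.1).
2. We deduce a sharp upper law of the iterated logarithm (LIL) for the global maximum likelihood estimator, with no relation between $\lambda_t$ and $\Lambda_t$ and no log-concavity (Theorem 4.2). The method also covers generalized linear models (Corollary 4.3).
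3. We show that least squares has the almost-everywhere property if and only if the noise is Gaussian. More generally, a smooth M-estimator that is inefficient under fixed designs is *inconsistent* under some feedback design (Theorem 5.1).
4. We show that the Lai–Wei condition is best possible for all estimators if consistency is required at every parameter (Theorem 5.4).

**Paper outline.** Section 2 gives the setup and related work. Section 3 shows the cancellation for Gaussian noise. Section 4 contains the main result, Section 5 the converses, and Section 6 concludes. Auxiliary lemmas are proved in the appendices.

## 2 Preliminaries: Background and Literature

### 2.1 Setup

Let $\theta\in\mathbb R^d$ and $y_t=\langle\theta,x_t\rangle+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. copies of $\varepsilon$. A *design* is a sequence of Borel maps
$$x_t=g_t(U,y_1,\dots,y_{t-1}),$$
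where $U$ is uniform on $[0,1]$ and independent of the noise. The maps are arbitrary, but they do not involve the unknown $\theta$. Let $P_\theta$ be the law of the path $(U,y_1,y_2,\dots)$, and let $\mathcal F_t=\sigma(U,y_1,\dots,y_t)$. We work on the event
$$\mathcal D:=\Big\{\lambda_t\to\infty,\ \sup_t|x_t|<\infty\Big\}.$$

**Definition 1 (Smooth noise).** The noise is *smooth* if it has a density $e^{-\rho}$, where $\rho\in C^2(\mathbb R)$ and $\rho''$ is bounded and Lipschitz. We write $L$ for a common bound on $\sup|\rho''|$ and the Lipschitz constant.

Examples are the Gaussian, logistic, Student and Cauchy laws, and a Gaussian plus any independent bounded variable. The Fisher information is
$$J:=\mathbb E\rho'(\varepsilon)^2=\mathbb E\rho''(\varepsilon)\in(0,\infty).$$
For the equality, integrate $(e^{-\rho})''=(\rho'^2-\rho'')e^{-\rho}$ between points tending to $\pm\infty$ along which $(e^{-\rho})'\to0$.

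The log-likelihood is $\ell_t(\vartheta):=-\sum_{i\le t}\rho(y_i-\langle\vartheta,x_i\rangle)$. Since the design does not involve the parameter,
$$\frac{dP_\vartheta}{dP_\theta}\Big|_{\mathcal F_t}=e^{\ell_t(\vartheta)-\ell_t(\theta)}.\tag{1}$$

Fix a closed ball $K$ of diameter at most $1$ and a unit vector $a$. Define the slices of $K$ and their integrated likelihoods by
$$K_b:=\{\vartheta\in K:\langle a,\vartheta\rangle=b\},\qquad M_t(b):=\int_{K_b}e^{\ell_t(\vartheta)}\,d\vartheta .$$
The integral is with respect to $(d-1)$-dimensional measure, which is counting measure if $d=1$. We use Robbins' prior in the form
$$\pi(\eta):=\frac{(\ln3)\,\mathbf 1_{|\eta|\le1}}{2|\eta|\,\ln(e^3/|\eta|)\,\big(\ln\ln(e^3/|\eta|)\big)^2}.$$
It is a probability density, and it decreases in $|\eta|$. When $K_b$ meets the interior of $K$, define the wealth process
$$W_t:=\int\frac{M_t(b+\eta)}{M_t(b)}\,\pi(\eta)\,d\eta .\tag{2}$$
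Its initial value $W_0$ is a finite positive constant. Its Ville events are
$$\mathcal E_\alpha:=\Big\{\sup_tW_t\le W_0/\alpha\Big\}\quad(0<\alpha<1),\qquad\mathcal E_0:=\Big\{\sup_tW_t<\infty\Big\}.$$

### 2.2 Background

**Wealth and the LIL.** Ville's inequality says that a nonnegative supermartingale $Z$ satisfies $P[\sup_tZ_t\ge c]\le\mathbb EZ_0/c$. A process $S_t$ is *sub-Gaussian* with nondecreasing variance proxy $v_t$ if $\exp(\eta S_t-\eta^2v_t/2)$ is a supermartingale for every real $\eta$. In that case, almost surely on $\{v_t\to\infty\}$,
$$\limsup_t\frac{S_t^2}{2v_t\ln\ln v_t}\le1.\tag{3}$$
See de la Peña, Klass and Lai (2004). Agrawal and Ramdas (2025, Theorem 4.2) derive (3) from a regret bound.

**Other standard facts.** We use the Hartman–Wintner LIL and the following three results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A square-integrable martingale $N$ satisfies $N_n=O\big(1+\langle N\rangle_n^{1/2}\ln(2+\langle N\rangle_n)\big)$ almost surely.
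- If $a_t\ge0$ and $\sum a_t^2<\infty$, then $\bigotimes_t N(0,1+a_t)$ and $\bigotimes_t N(0,1)$ are equivalent (Kakutani, 1948).

### 2.3 Literature Review

Lai and Wei (1982) prove their bound for martingale difference noise with bounded conditional moments of some order above two. They also give an example, going back to Lai and Robbins (1981), in which $\lambda_t$ is of order $\ln\Lambda_t$ and least squares is inconsistent. Its regressors are built from the noise, so running it requires knowing $\theta$. Our designs in Section 5 adapt this recursion and use only observable quantities.

Chen, Hu and Ying (1999) prove consistency in generalized linear models with bounded adaptive regressors, again assuming $\lambda_t/\ln\Lambda_t\to\infty$. The time-uniform bound of Abbasi-Yadkori, Pál and Szepesvári (2011) contains $\ln\det V_t$. That of Whitehouse, Wu and Ramdas (2023) contains $\ln\ln\Lambda_t+d\ln(\Lambda_t/\lambda_t)$. Neither gives consistency when $\lambda_t=O(\ln\Lambda_t)$. Khamaru et al. (2021) and Lattimore (2023) show that logarithmic factors are unavoidable in worst-case finite-sample bounds. This does not conflict with an eventual bound at almost every parameter.

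The closest positive results are the Gaussian ones cited above and those of Hu (1996). Hu proves consistency of Bayes estimates under minimal excitation when the prior is discrete or the noise is strongly unimodal. We treat maximum likelihood, allow multimodal noise, and obtain the sharp rate. Nassiri-Toussi and Ren (1994) show that the null set for least squares can be nonempty. We show that it can be the whole parameter space for non-Gaussian noise, and that no estimator avoids it for Gaussian noise.

Several ingredients are borrowed. The prior $\pi$ is due to Robbins and Siegmund (1970), and the window argument in Step 1 follows Agrawal and Ramdas (2025). Integrating out nuisance parameters is classical in sequential analysis (Lai, 1976). So is averaging over $\theta$ to handle adaptive designs (Woodroofe, 1989). Lemma 5.2 is a version of the characterization theorem of Kagan, Linnik and Rao (1965).

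## 3 Warm-up: Exact Cancellation for Gaussian Noise

For Gaussian noise and a Gaussian prior, the ratio of two integrated likelihoods is exactly a sub-Gaussian bet. Let
$$\bar\theta_t:=(I+V_t)^{-1}\sum_{i\le t}x_iy_i,\qquad v_t:=\frac1{a^\top(I+V_t)^{-1}a}.$$

**Proposition 3.1.** *Let $\varepsilon\sim N(0,1)$. Fix a design, a unit vector $a$ and $b\in\mathbb R$. For almost every $\theta$ in the hyperplane $\langle a,\theta\rangle=b$, $P_\theta$-almost surely on $\{v_t\to\infty\}$,*
$$\limsup_t\frac{v_t\langle a,\bar\theta_t-\theta\rangle^2}{2\ln\ln v_t}\le1 .$$

*Proof.* Draw $\theta\sim N(0,I)$, and let $Q_b$ be the law of the path given $\langle a,\theta\rangle=b$. The posterior of $\langle a,\theta\rangle$ is $N(\langle a,\bar\theta_t\rangle,1/v_t)$. By Bayes' rule,
$$\frac{dQ_{b+\eta}}{dQ_b}\Big|_{\mathcal F_t}=\exp\Big(\eta S_t-\frac{\eta^2}2(v_t-1)\Big),\qquad S_t:=v_t\big(\langle a,\bar\theta_t\rangle-b\big)+b.$$
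So $S_t$ is sub-Gaussian under $Q_b$ with variance proxy $v_t-1$. Apply (3), and note that a $Q_b$-null event is $P_\theta$-null for almost every $\theta$ in the hyperplane. $\square$

Both integrated likelihoods carry the same determinant, which disappears from the ratio. For other noise laws there is no such formula, and we replace it with a path-wise inequality.

## 4 Main Result: Iterated Logarithmic Error under Minimal Excitation

Recall $K$, $a$, $b$ and $W_t$ from Section 2.1. From now on, $Q_b$ denotes the average of $P_\vartheta$ over $\vartheta$ uniform on $K_b$. For $v\ge1$, let
$$B(v):=1+\ln\big(3+\tfrac12\ln v\big)+2\ln\ln\big(3+\tfrac12\ln v\big).$$
Then $B(v)\sim\ln\ln v$ as $v\to\infty$. A function $h$ is *$v$-concave* if $h+v|\cdot|^2/2$ is concave.

**Theorem 4.1.** *On every path, for every $t$ and every $v\ge1$ such that $\ell_t$ is $v$-concave on $K$, the maximizer $\vartheta_t$ of $\ell_t$ over $K$ satisfies*
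$$\sqrt v\,\big|\langle a,\vartheta_t\rangle-b\big|\le2+\sqrt d+\sqrt{2\ln_+W_t+2B(v)}.\tag{4}$$
*In particular, on $\mathcal E_\alpha$ this holds with $W_0/\alpha$ in place of $W_t$. Furthermore, $Q_b[\mathcal E_\alpha]\ge1-\alpha$ and $Q_b[\mathcal E_0]=1$.*

The bound is unaffected by how large the curvature is in other directions. This is how $\Lambda_t$ drops out of the next theorem.

**Theorem 4.2.** *Let the noise be smooth and let $\Theta\subset\mathbb R^d$ be compact. Let $\hat\theta_t$ be any maximizer of $\ell_t$ over $\Theta$. For every design and Lebesgue-almost every $\theta$ in the interior of $\Theta$, $P_\theta$-almost surely on $\mathcal D$,*
$$\limsup_t\frac{J\lambda_t\,|\hat\theta_t-\theta|^2}{2\ln\ln\lambda_t}\le1.\tag{5}$$
*In particular, $\hat\theta_t\to\theta$, however slowly $\lambda_t$ diverges.*

The constant is sharp. For $d=1$ and $x_t\equiv1$ we have $\hat\theta_t-\theta=(1+o(1))\sum_{i\le t}\rho'(\varepsilon_i)/(Jt)$, and the Hartman–Wintner LIL gives equality in (5).

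**Corollary 4.3.** *For every design and almost every $\theta\in\mathbb R^d$, the following hold $P_\theta$-almost surely for the unconstrained maximum likelihood estimator, which exists for large $t$ on the stated events.*

1. *Suppose the noise density is $e^{-\rho}$ with $\rho\in C^2$ and $\rho''\ge c>0$. Then (5) holds on $\{\lambda_t\to\infty\}$ with $c$ in place of $J$. The regressors may be unbounded.*
2. *Suppose instead that $y_t$ has conditional density $\exp(y\langle\theta,x_t\rangle-A(\langle\theta,x_t\rangle))$ with respect to a fixed nondegenerate measure, with $A$ finite on $\mathbb R$. This covers logistic and Poisson regression. Then (5) holds on $\mathcal D$ with $J\lambda_t$ replaced by the smallest eigenvalue of $H_t:=\sum_{i\le t}A''(\langle\theta,x_i\rangle)x_ix_i^\top$.*

**Proof sketch.** Step 1 bounds the ratio in (2) from below by a sub-Gaussian bet and proves Theorem 4.1. Step 2 shows that feedback cannot distort the Hessian of $\ell_t$ near $\theta$, which gives (5) for a local maximizer. Step 3 excludes all other modes of the likelihood.

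### 4.1 Proofs of Theorems 4.1 and 4.2

The three lemmas below are proved in Appendix A.

#### 4.1.1 Step 1: a regret bound along every path

**Lemma 4.4.** *Let $h:\mathbb R^k\to[-\infty,\infty)$ be $v$-concave, with its maximum attained at $z^*$. If $Z$ has density proportional to $e^h$, then $\mathbb E|Z-z^*|^2\le k/v$.*

Suppose $\ell_t$ is $v$-concave on $K$. Then $\mathbf 1_K(\vartheta)\exp(\ell_t(\vartheta)+v\langle a,\vartheta\rangle^2/2)$ is log-concave. By Prékopa's theorem, $g:=\ln M_t$ is $v$-concave. Let $\mu$ be its maximizer. Apply Lemma 4.4 to the density proportional to $\mathbf 1_Ke^{\ell_t}$, and to its marginal along $a$. The triangle inequality in $L^2$ gives
$$|\mu-\langle a,\vartheta_t\rangle|\le(1+\sqrt d)/\sqrt v.\tag{6}$$

By symmetry, assume $\eta^*:=\mu-b\in[0,1]$, and put $w:=\sqrt v\,\eta^*$. If $w\le1$, then (4) follows from (6). So let $w>1$.

For $b\le c<\mu$, the right derivative of $g$ at $c$ is at least $v(\mu-c)$. Integrating, with $S:=v\eta^*$,
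$$\ln\frac{M_t(b+\eta)}{M_t(b)}\ge\eta S-\frac{\eta^2v}2\qquad(0\le\eta\le\eta^*).$$
The right side is the log-wealth of a sub-Gaussian bet, and its best value in hindsight is $w^2/2$. On the window $[\eta^*-v^{-1/2},\eta^*]$, it is at least $w^2/2-1/2$. Since $\pi$ is decreasing and $\eta^*>v^{-1/2}$, the window has prior mass at least
$$v^{-1/2}\pi(\eta^*)\ge\frac{\ln3}{2w\,(3+\frac12\ln v)\,\ln^2(3+\frac12\ln v)}\ge\frac{e^{-B(v)}}{w}.$$
Restricting (2) to the window gives the regret bound
$$\frac{w^2}2-\ln W_t\le\frac12+\ln w+B(v).\tag{7}$$
Since $\ln w\le w-1$, this implies $(w-1)^2\le2\ln W_t+2B(v)$. Together with (6), this proves (4).

For the probabilities, (1) shows that $M_t(b+\eta)/M_t(b)$ is either identically zero or a constant multiple of $dQ_{b+\eta}/dQ_b$ on $\mathcal F_t$. Hence $W_t$ is a nonnegative $Q_b$-martingale. Ville's inequality completes the proof of Theorem 4.1. $\square$

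#### 4.1.2 Step 2: the local maximizer on the Ville event

Let $\mathcal K$ be the set of closed balls with rational centre and rational diameter at most $1$. Fix a countable dense set of unit vectors. Apply Theorem 4.1 to each slice, and use Fubini's theorem over $b$. For almost every $\theta\in\mathbb R^d$, we obtain that $P_\theta$-almost surely:

> $(\ast)$ The event $\mathcal E_0$ holds, with $b=\langle a,\theta\rangle$, for every $a$ in the dense set and every $K\in\mathcal K$ having $\theta$ in its interior.

Take a path satisfying $(\ast)$ and such a ball $K$. Suppose that $\ell_t$ is eventually $v_t$-concave on $K$, with $v_t\to\infty$. Applying (4) along finer and finer finite nets of directions gives
$$\limsup_t\frac{v_t|\vartheta_t-\theta|^2}{2\ln\ln v_t}\le1.\tag{8}$$
In particular, $\vartheta_t\to\theta$, and $\nabla\ell_t(\vartheta_t)=0$ for large $t$.

To find $v_t$, we need a law of large numbers that holds in all directions at once, including those selected by the data. Let $\mathcal G$ be the class of $1$-Lipschitz functions $G:\mathbb R\times\mathbb R^d\to[-1,1]$, and write $\bar G(x):=\mathbb EG(\varepsilon,x)$. When $\lambda_t>0$, put
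$$\Delta_t(\theta):=\sup_{G\in\mathcal G}\ \sup_{u\ne0}\ \frac{\big|\sum_{i\le t}\big[G(y_i-\langle\theta,x_i\rangle,x_i)-\bar G(x_i)\big]\langle u,x_i\rangle^2\big|}{u^\top V_tu}.$$

**Lemma 4.5.** *For every noise law, every design and every $\theta$, we have $\Delta_t(\theta)\to0$ $P_\theta$-almost surely on $\mathcal D$.*

**Remark 1.** First-order sums are governed by the sum of the leverages $x_t^\top(I+V_t)^{-1}x_t$, which is of order $\ln\det(I+V_t)$. Second-order sums are governed by the sum of the *squared* leverages, which is finite for bounded regressors. This is why Lemma 4.5 needs no condition on $\Lambda_t$.

Now take a path in $\mathcal D$ that satisfies $(\ast)$ and $\Delta_t(\theta)\to0$. Let $R:=\sup_t|x_t|$. If $|\vartheta-\theta|\le\delta$, then
$$-\nabla^2\ell_t(\vartheta)=\sum_{i\le t}\rho''(y_i-\langle\vartheta,x_i\rangle)x_ix_i^\top\succeq\big(J-LR\delta-L\Delta_t(\theta)\big)V_t.$$
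Fix $\kappa\in(0,\frac12]$. For every sufficiently small $K\in\mathcal K$ with $\theta$ in its interior, we therefore have
$$-\nabla^2\ell_t\succeq(1-\kappa)JV_t\quad\text{on }K\text{, for all large }t.\tag{9}$$
So (8) holds with $v_t=(1-\kappa)J\lambda_t$.

#### 4.1.3 Step 3: excluding the other modes

Call $\theta$ a *candidate* for a path if $\Delta_t(\theta)\to0$ and there are points $\theta_t\to\theta$ with $\nabla\ell_t(\theta_t)=0$ for large $t$. This is a Borel condition on the pair $(\theta,\text{path})$. By Step 2, for almost every $\theta$, the true parameter is a candidate $P_\theta$-almost surely on $\mathcal D$.

**Lemma 4.6.** *Every path in $\mathcal D$ has at most one candidate.*

Let $\Theta'$ be a ball containing all points within distance $1$ of $\Theta$. Draw $\theta$ uniformly from $\Theta'$. The posterior $\Pi_t$ has density proportional to $e^{\ell_t}$ on $\Theta'$.

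Almost surely on $\mathcal D$, the conditional law of $\theta$ given the whole path is carried by the candidates. By Lemma 4.6, it is the point mass at $\theta$. Lévy's martingale convergence theorem and Fubini's theorem then show that, for almost every $\theta\in\Theta'$, $P_\theta$-almost surely on $\mathcal D$,
$$\Pi_t(K')\to1\quad\text{for every }K'\in\mathcal K\text{ containing }\theta.\tag{10}$$

A distant mode could still be high while having little mass. We rule this out by comparing two regrets. Take $K\subset\Theta$ as in (9). For large $t$, a Gaussian integral gives
$$\int_Ke^{\ell_t}\le c_1\,e^{\ell_t(\vartheta_t)}(\det V_t)^{-1/2},$$
where $c_1$ depends only on $d$ and $J$.

Next, let $E_t:=\{\hat\theta_t+u:u^\top V_tu\le1\}$. This ellipsoid lies in $\Theta'$ once $\lambda_t\ge1$. We have $\nabla^2\ell_t\succeq-LV_t$ everywhere, and $E_t$ is symmetric about $\hat\theta_t$. So the average of $\ell_t$ over $E_t$ is at least $\ell_t(\hat\theta_t)-L/2$. By Jensen's inequality,
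$$\int_{E_t}e^{\ell_t}\ge c_2\,e^{\ell_t(\hat\theta_t)}(\det V_t)^{-1/2},$$
where $c_2>0$ depends only on $d$ and $L$.

The determinants cancel again. Since $\ell_t(\hat\theta_t)\ge\ell_t(\vartheta_t)$, we get $\Pi_t(E_t)\ge(c_2/c_1)\Pi_t(K)$. By (10), $E_t$ eventually meets each $K'\in\mathcal K$ containing $\theta$. Its diameter tends to zero, so $\hat\theta_t\to\theta$. Hence, for large $t$, $\hat\theta_t$ lies in $K$ and equals $\vartheta_t$. Now (8) bounds the left side of (5) by $1/(1-\kappa)$. Letting $\kappa\to0$ proves Theorem 4.2. $\square$

*Proof of Corollary 4.3.* The derivation of (8) used only the likelihood ratio identity (1) and the assumed concavity. In the first case, take $v_t=c\lambda_t$. In the second, $-\nabla^2\ell_t(\vartheta)=\sum_iA''(\langle\vartheta,x_i\rangle)x_ix_i^\top$, and $A''$ is positive and continuous. On $\mathcal D$, we may therefore take $v_t=(1-\kappa)\lambda_{\min}(H_t)$ on a small ball, and this is comparable to $\lambda_t$. In both cases $\ell_t$ is globally concave, so the stationary point $\vartheta_t$ is its unique global maximizer. $\square$

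## 5 Trade-off between Excitation and Robustness

Theorem 4.2 needs less excitation than the Lai–Wei theorem. In exchange, it uses the true likelihood and allows a null set of parameters. We now show that both concessions are necessary. In this section $d=2$, and $\asymp$ means that a ratio eventually stays between two positive constants, which may depend on the path.

### 5.1 The true likelihood is needed

Let the noise law be arbitrary. Let $\psi$ satisfy $\mathbb E\psi(\varepsilon)=0$ and $\mathbb E\psi(\varepsilon)^2<\infty$. Call $\psi$ a *multiple of the score* if, for some real $c$,
$$\mathbb E\big[\psi(\varepsilon)e^{i\omega\varepsilon}\big]=ic\,\omega\,\mathbb Ee^{i\omega\varepsilon}\qquad\text{for all }\omega\in\mathbb R.\tag{11}$$
For smooth noise, this means $\psi=c\rho'$ almost everywhere. For $\psi(r)=r$, it says that the characteristic function $\chi$ solves $\chi'(\omega)=-c\,\omega\chi(\omega)$, so the noise is Gaussian.

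**Theorem 5.1.** *Suppose $\psi$ is not a multiple of the score, and let $\gamma>-\frac12$. There are an integer $m$ and a design such that, for **every** $\theta\in\mathbb R^2$, the following hold $P_\theta$-almost surely.*

1. *The event $\mathcal D$ occurs, with $\Lambda_t\asymp t$ and $\lambda_t\asymp(\ln t)^{2\gamma+1}$.*
2. *Along the multiples $t$ of $m$, the vector $Z_t:=V_t^{-1}\sum_{i\le t}x_i\psi(\varepsilon_i)$ satisfies*
$$|Z_t|^2\asymp(\ln t)^{-2\gamma}\asymp\ln\Lambda_t/\lambda_t.$$
3. *Suppose also that $\gamma=0$, that $\psi'$ is bounded and Lipschitz, and that $\mathbb E\psi'(\varepsilon)\ne0$. Then no sequence of roots of $\sum_{i\le t}\psi(y_i-\langle\vartheta,x_i\rangle)x_i=0$ converges to $\theta$.*

For $\psi(r)=r$, the vector $Z_t$ is the least squares error. So for every centred non-Gaussian noise law with finite variance, least squares attains the Lai–Wei bound at every parameter. It is inconsistent when $\gamma=0$ and unbounded when $\gamma<0$. If the noise is smooth, maximum likelihood on the same data satisfies (5) at almost every parameter.

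Together with Corollary 4.3, this shows that **least squares is consistent on $\mathcal D$, for every design and almost every parameter, if and only if the noise is Gaussian.**

The design repeats each regressor $m$ times. Differences between replicates reveal part of the noise without revealing $\theta$, and that part is fed back. We need two lemmas, proved in Appendix B. Bars denote running averages.

**Lemma 5.2.** *If $\psi$ is not a multiple of the score, there are $m\ge2$ and a bounded continuous $\varphi:\mathbb R^m\to\mathbb R$ with the following properties. It is unchanged when a constant is added to all its arguments. The variable $\varphi(\varepsilon_1,\dots,\varepsilon_m)$ has mean $0$, variance $1$, and positive covariance with $\sum_{j\le m}\psi(\varepsilon_j)$.*

**Lemma 5.3.** *Let $z_k$ be i.i.d. with mean $0$ and variance $\sigma^2<\infty$. For $p>-1$, almost surely,*
$$\sum_{k=2}^n(\ln k)^p\,\frac{k-1}k\,\bar z_{k-1}^2=(\sigma^2+o(1))\,\frac{(\ln n)^{p+1}}{p+1}.$$

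*Proof of Theorem 5.1.* Split time into blocks of length $m$, and use the regressor $(1,s_k)$ throughout block $k$. Let $\varphi_k$ be $\varphi$ applied to the responses in block $k$. Set
$$s_1:=0,\qquad s_k:=\bar s_{k-1}+(\ln k)^\gamma\,\bar\varphi_{k-1}\quad(k\ge2).$$
This is a design in the sense of Section 2.1. By shift invariance, $\varphi_k$ also equals $\varphi$ applied to the noise in block $k$, whatever $\theta$ is.

Let $e_k$ be the average of $\psi(\varepsilon_i)$ over block $k$. The pairs $(\varphi_k,e_k)$ are i.i.d. and centred, with $q:=\mathbb E\varphi_ke_k>0$. By the LIL, the increments $\bar s_k-\bar s_{k-1}=(\ln k)^\gamma\bar\varphi_{k-1}/k$ are absolutely summable, and $s_k-\bar s_{k-1}\to0$. So $s_k$ converges.

The updating formula for centred sums of products gives
$$D_n:=\sum_{k\le n}(s_k-\bar s_n)^2=\sum_{k=2}^n\frac{k-1}k(\ln k)^{2\gamma}\bar\varphi_{k-1}^2,$$
$$C_n:=\sum_{k\le n}(s_k-\bar s_n)e_k=\sum_{k=2}^n\frac{k-1}k(\ln k)^\gamma\,\bar\varphi_{k-1}(e_k-\bar e_{k-1}).$$
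By Lemma 5.3, $D_n\sim(\ln n)^{2\gamma+1}/(2\gamma+1)$. At $t=mn$, we have $\det V_t=m^2nD_n$ and $\operatorname{tr}V_t\asymp n$. Since the eigenvalues are nondecreasing in $t$, this proves part 1.

The terms of $C_n$ involving $e_k$ form a martingale with predictable variation $O(D_n)$. Their sum is therefore $o((\ln n)^{\gamma+1})$. For the remaining terms, apply Lemma 5.3 to $\varphi_k+e_k$ and $\varphi_k-e_k$, and subtract. We get
$$C_n\sim-\frac{q\,(\ln n)^{\gamma+1}}{\gamma+1}.$$
Since $Z_{mn}=(\bar e_n-\bar s_nC_n/D_n,\ C_n/D_n)$, part 2 follows.

For part 3, suppose that roots $\tilde\theta_t$ converge to $\theta$. By the mean value theorem,
$$V_tZ_t=\tilde H_t(\tilde\theta_t-\theta),\qquad\tilde H_t=\sum_{i\le t}\psi'(\tilde r_{t,i})x_ix_i^\top,$$
where $\max_{i\le t}|\tilde r_{t,i}-\varepsilon_i|\to0$. Lemma 4.5 gives $V_t^{-1/2}\tilde H_tV_t^{-1/2}\to\mathbb E\psi'(\varepsilon)\,I$. Hence
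$$\tilde\theta_t-\theta=\frac{Z_t}{\mathbb E\psi'(\varepsilon)}+o\Big(\sqrt{Z_t^\top V_tZ_t/\lambda_t}\Big).$$
At $t=mn$, we have $Z_t^\top V_tZ_t=m(n\bar e_n^2+C_n^2/D_n)=O(\ln n)=O(\lambda_t)$. So $Z_{mn}\to0$, which contradicts part 2. $\square$

### 5.2 The null set is needed

**Theorem 5.4.** *Let $\varepsilon\sim N(0,1)$, and use the design $x_t=(1,s_t)$, where*
$$s_1=0,\qquad s_{t+1}=s_t+\frac{y_t}{t+1}.$$
*Under $P_{(0,0)}$, and under $P_{(z,-1)}$ for almost every $z\in\mathbb R$, almost surely $\mathcal D$ occurs and $\lambda_t\asymp\ln\Lambda_t$. Yet no estimator is consistent, even in probability, both at $(0,0)$ and at $(z,-1)$ for almost every $z$.*

*Proof.* Let $Q$ be the average of $P_{(z,-1)}$ over $z\sim N(0,1)$. In this model, $y_t+s_t=z+\varepsilon_t$. By induction, the posterior of $z$ before round $t$ is $N(s_t,1/t)$. So under $Q$, the $y_t$ are independent with laws $N(0,1+1/t)$. Under $P_{(0,0)}$, they are independent with law $N(0,1)$. By Kakutani's theorem, the two measures are equivalent.

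Under $P_{(0,0)}$, the series defining $s_t$ converges. Direct summation gives
$$s_t-\bar s_{t-1}=\bar y_{t-1}-\frac{s_t}{t-1}.$$
The last term is square summable. The updating formula and Lemma 5.3 therefore yield $\sum_{i\le t}(s_i-\bar s_t)^2\sim\ln t$. As before, $\Lambda_t\asymp t$ and $\lambda_t\asymp\ln t$. By equivalence, all of this also holds under $Q$, and so under $P_{(z,-1)}$ for almost every $z$.

Suppose an estimator is consistent at $(z,-1)$ for almost every $z$. Its second coordinate then tends to $-1$ in $Q$-probability, and hence in $P_{(0,0)}$-probability. So it is inconsistent at $(0,0)$. $\square$

The estimator here may use full knowledge of the design and of the noise law.

## 6 Conclusions

The term $\ln\Lambda_t$ in adaptive regression is the regret of a mixture. At almost every parameter, it can be cancelled against the regret of a second mixture. What remains is the conditional regret of Robbins' prior, which gives maximum likelihood a sharp upper LIL under $\lambda_t\to\infty$. The cancellation needs the true likelihood and an average over parameters, and Section 5 shows that neither requirement can be dropped.

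Three questions remain. Outside the strongly log-concave case, we assumed bounded regressors, and we do not know the weakest growth condition. We took the noise density as known, and Theorem 5.1 suggests that an unknown score would have to be learned for consistency, not only for efficiency. Finally, we have not determined which null sets can be exceptional for some design.

## Appendix A: Proofs from Section 4

*Proof of Lemma 4.4.* Fix a unit vector $e$. The function $r\mapsto h(z^*+re)+vr^2/2$ is concave on $[0,\infty)$ and bounded by $h(z^*)+vr^2/2$. Its initial slope is thus at most zero, so it is nonincreasing.

In polar coordinates, the density of $|Z-z^*|$ is therefore a nonincreasing function times the density of $|N(0,I_k/v)|$. A nonincreasing function of $r$ has nonpositive covariance with $r^2$. Hence $\mathbb E|Z-z^*|^2\le k/v$. $\square$

*Proof of Lemma 4.5.* It suffices to work on $\mathcal D_R:=\mathcal D\cap\{\sup_t|x_t|\le R\}$ for a fixed integer $R$.

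*A single sequence.* Let $\xi_i$ be martingale differences with $|\xi_i|\le2$. We claim that, almost surely on $\mathcal D_R$,
$$V_t^{-1/2}\Big(\sum_{i\le t}\xi_ix_ix_i^\top\Big)V_t^{-1/2}\to0.\tag{12}$$
Replace $\xi_i$ by $\xi_i\mathbf 1_{|x_i|\le R}$, which changes nothing on $\mathcal D_R$. Let $\Sigma_t:=(I+V_t)^{-1}$, which is $\mathcal F_{t-1}$-measurable. For fixed $s$ and $t\ge s$, put
$$N_t:=\sum_{s<i\le t}\xi_ix_ix_i^\top,\qquad\Phi_t:=\operatorname{tr}(\Sigma_tN_t\Sigma_tN_t)=\|\Sigma_t^{1/2}N_t\Sigma_t^{1/2}\|_F^2.$$
For symmetric $N$, the map $\Sigma\mapsto\operatorname{tr}(\Sigma N\Sigma N)$ is increasing on positive semidefinite matrices. Since $\Sigma_t\preceq\Sigma_{t-1}$,
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}+4(x_t^\top\Sigma_tx_t)^2\mathbf 1_{|x_t|\le R}\le\Phi_{t-1}+4R^2|\Sigma_tx_t|^2.$$
The Sherman–Morrison formula gives
$$\operatorname{tr}\Sigma_{t-1}-\operatorname{tr}\Sigma_t=(1+x_t^\top\Sigma_{t-1}x_t)\,|\Sigma_tx_t|^2\ge|\Sigma_tx_t|^2.$$
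So $\Phi_t+4R^2\operatorname{tr}\Sigma_t$ is a nonnegative supermartingale for $t\ge s$, and $\Phi_s=0$. By Ville's inequality, for all $\delta,\beta>0$,
$$P_\theta\Big[\sup_{t\ge s}\Phi_t>\delta,\ \operatorname{tr}\Sigma_s\le\beta\Big]\le4R^2\beta/\delta.$$

On $\mathcal D_R$ we have $\Sigma_t\to0$, so the first $s$ terms of the sum in (12) do not affect the limit. Thus
$$P_\theta\Big[\mathcal D_R,\ \limsup_t\Big\|\Sigma_t^{1/2}\sum_{i\le t}\xi_ix_ix_i^\top\,\Sigma_t^{1/2}\Big\|_F^2>\delta\Big]\le\frac{4R^2\beta}\delta+P_\theta[\mathcal D_R,\ \operatorname{tr}\Sigma_s>\beta].$$
Let $s\to\infty$, and then $\beta\to0$. Since $V_t^{-1}\preceq2\Sigma_t$ once $\lambda_t\ge1$, this proves (12).

*Uniformity.* Fix $\delta>0$, and choose $T$ with $P[|\varepsilon|>T]\le\delta$. By the Arzelà–Ascoli theorem, finitely many $G_j\in\mathcal G$ approximate every $G\in\mathcal G$ within $\delta$ on $\{|r|\le T,\ |x|\le R\}$. For the appropriate $j$ and all $|x|\le R$,
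$$|G-G_j|(r,x)\le\delta+2\cdot\mathbf 1_{|r|>T},\qquad|\bar G-\bar G_j|(x)\le3\delta.$$
Apply (12) to each sequence $G_j(\varepsilon_i,x_i)-\bar G_j(x_i)$, and to $\mathbf 1_{|\varepsilon_i|>T}-P[|\varepsilon|>T]$. This gives $\limsup_t\Delta_t(\theta)\le6\delta$ almost surely on $\mathcal D_R$. $\square$

*Proof of Lemma 4.6.* Suppose that $\theta\ne\theta'$ are candidates, with stationary points $\theta_t\to\theta$ and $\theta_t'\to\theta'$. Let $R:=\sup_i|x_i|$ and $u_t:=\theta'_t-\theta_t$. For large $t$, define
$$w_{t,i}:=\frac{\langle u_t,x_i\rangle^2}{u_t^\top V_tu_t},\qquad r_i:=y_i-\langle\theta,x_i\rangle,\qquad z_i:=\langle\theta'-\theta,x_i\rangle.$$
The weights $w_{t,i}$, $i\le t$, sum to one. The residuals at $\theta'$ are $r_i-z_i$.

Let $z(x)$ be $\langle\theta'-\theta,x\rangle$, clipped at $\pm R|\theta'-\theta|$. Use $\Delta_t(\theta)\to0$ with the function $z(x)\tanh(r-z(x))$, and $\Delta_t(\theta')\to0$ with the function $z(x)\tanh r$. Both are constant multiples of members of $\mathcal G$. In both cases the $i$-th observed value is $z_i\tanh(r_i-z_i)$. Subtracting,
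$$\sum_{i\le t}w_{t,i}\,k(z_i)\to0,\qquad k(z):=z\,\mathbb E[\tanh\varepsilon-\tanh(\varepsilon-z)].$$
The function $k$ is continuous and strictly positive away from $0$, and the $z_i$ are bounded. Therefore
$$\sum_{i\le t}w_{t,i}|z_i|\to0.\tag{13}$$

On the other hand, stationarity and the mean value theorem give
$$0=\frac{\langle u_t,\nabla\ell_t(\theta_t)-\nabla\ell_t(\theta_t')\rangle}{u_t^\top V_tu_t}=\sum_{i\le t}w_{t,i}\,\rho''(\tilde r_{t,i}),$$
where $|\tilde r_{t,i}-r_i|\le|z_i|+R\max(|\theta_t-\theta|,|\theta'_t-\theta'|)$. By (13) and the Lipschitz property, the right side equals $\sum_iw_{t,i}\rho''(r_i)+o(1)$. Since $\Delta_t(\theta)\to0$, this tends to $J>0$, a contradiction. $\square$

## Appendix B: Proofs from Section 5

*Proof of Lemma 5.2.* Let $\chi(\omega):=\mathbb Ee^{i\omega\varepsilon}$ and $\zeta(\omega):=\mathbb E[\psi(\varepsilon)e^{i\omega\varepsilon}]$. If $\omega_1+\dots+\omega_m=0$, the real and imaginary parts of $\exp(i\sum_j\omega_j\varepsilon_j)$ are bounded, continuous and shift invariant. If one of them is correlated with $\sum_j\psi(\varepsilon_j)$, we centre and rescale it to obtain $\varphi$. Otherwise,
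$$\sum_{j\le m}\zeta(\omega_j)\prod_{l\ne j}\chi(\omega_l)=0\qquad\text{whenever }m\ge2\text{ and }\sum_j\omega_j=0.\tag{14}$$

The function $h:=\zeta/\chi$ is defined and continuous near zero. By (14) with $m=2$, it is odd. With $m=3$, we then get $h(\omega_1+\omega_2)=h(\omega_1)+h(\omega_2)$ for small arguments. So $h$ is linear near zero. Since $h(-\omega)=\overline{h(\omega)}$, it has the form $h(\omega)=ic\,\omega$ with $c$ real.

Now fix any $\omega$. Apply (14) with $\omega_1=\omega$ and $\omega_2=\dots=\omega_m=-\omega/(m-1)$, where $m$ is large. Dividing by $\chi(\omega_2)^{m-1}$ gives
$$\zeta(\omega)=-(m-1)\,h(\omega_2)\,\chi(\omega)=ic\,\omega\chi(\omega).$$
This is (11), contrary to the hypothesis. $\square$

*Proof of Lemma 5.3.* The case $p=0$ is classical (Lai and Robbins, 1979), and we include a proof for completeness. Let $A_n:=\sum_{k=2}^n\frac{k-1}k\bar z_{k-1}^2$. Telescoping $k\bar z_k^2$ gives the path-wise identity
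$$A_n=\sum_{k\le n}\frac{z_k^2}k+2\sum_{k=2}^n\frac{k-1}k\,\bar z_{k-1}z_k-n\bar z_n^2.$$
By the strong law and summation by parts, the first term is $(\sigma^2+o(1))\ln n$. The second is a martingale with predictable variation at most $4\sigma^2A_n$, so it is $o(A_n)+O(1)$. The third is $O(\ln\ln n)$ by the LIL. Hence $A_n=(\sigma^2+o(1))\ln n$.

For general $p>-1$, write $A_n=\sigma^2\sum_{k=2}^n1/k+o(\ln n)$ and sum by parts against $(\ln k)^p$. The increments of these weights are $O((\ln k)^{p-1}/k)$, so the error contributes $o((\ln n)^{p+1})$. The main term is $\sigma^2\sum_{k=2}^n(\ln k)^p/k=(\sigma^2+o(1))(\ln n)^{p+1}/(p+1)$. $\square$
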